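\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Random Max-Pooling Networks of Nearly Minimal Width\\ Determine Generic Images}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Images can be reconstructed well from the features of an untrained VGG network. We ask how many channels such a network needs in order to lose nothing. Consider $c$-channel images and VGG-type networks of $3\times3$ convolutions, leaky ReLU and $2\times2$ max pooling, whose weights have a density. If every layer has at least $(c+1)4^j$ channels, where $j$ counts the poolings so far, then an image with distinct nonzero $3\times3$ patches is almost surely the only image with its features. This holds at every depth and image size, and the pooling switches are not needed. For sides divisible by $2^j$, fewer than $D=c4^j$ channels cannot suffice. When each pooling follows at least two convolutions, $D+O(D^{29/30})$ channels do suffice, so the dimension count is the asymptotic threshold. For leaky VGG16 at its actual widths, Conv1 to Conv4 determine every such image almost surely, while on $224\times224$ images Conv5 loses exactly one dimension per pixel. For ordinary ReLU and almost every image, $(c+1)4^j$ active channels at each position suffice. The results concern exact features and known weights. They give no efficient decoder and no uniform bound on sensitivity to noise.
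\end{abstract}

\section{Introduction}

How much of an image survives in the features of a convolutional neural network (CNN)? The usual way to find out is to invert the features, by optimization \cite{MV} or with a deconvolutional network (DCN) \cite{ZF,DB}. Max pooling is the natural suspect for any loss, because it keeps one value out of four and forgets where that value was. Zeiler and Fergus \cite{ZF} therefore hand these locations, the \emph{switches}, to their decoder.

He et al.\ \cite{He} found that a DCN trained without switches inverts an untrained VGG16 \cite{SZ} well, and better than it inverts a pre-trained one. They inferred that random layers pass on nearly all of their input. Further experiments suggested that the dimension of a layer matters much more than its depth. Their theorems describe something else: the channel-averaged output of a wide variant with $l_2$ or average pooling. Whether the features of the finite max-pooling network determine the image was left open. Two lines of work bear on this question, \emph{network inversion} and \emph{generic measurements}.

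On inversion, Bruna et al.\ \cite{BSL} give injectivity conditions and lower Lipschitz bounds for a pooling layer in terms of frames. Gilbert et al.\ \cite{Gil} obtain approximate reconstruction under a sparsity model. Puthawala et al.\ \cite{Put} characterize injective ReLU layers and give a sufficient condition for convolutional ones. Recently, Xie \cite{Xie} found the injectivity threshold of one dense Gaussian ReLU layer, and Matzberger and Prochno \cite{MP} quantified how depth amplifies noise in dense networks. Spiridonov et al.\ \cite{SRB} measure how well a single patch can be recovered from one convolutional layer. None of these works gives a width threshold for a deep network with max pooling.

On generic measurements, a recurring principle is that one more measurement than unknowns identifies a generic signal. See Balan et al.\ \cite{BCE} and Dym and Gortler \cite{DG}, and Cahill et al.\ \cite{CIMP} for measurements that are maxima. These arguments use fresh parameters for each measurement. A CNN reuses its filters at every position, so a larger image brings more unknowns and no new parameters. A count made one window at a time must pay for the whole receptive field. At the third pooling of VGG16 that field holds $44\cdot44\cdot3=5808$ numbers, and the layer has $256$ channels.

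We show that weight sharing and max pooling cost almost nothing beyond the dimension count. Our contributions are as follows.

First, for leaky ReLU we prove that $(c+1)4^j$ channels after $j$ poolings almost surely determine each image with distinct nonzero patches. For color images this is $4/3$ of the necessary number. VGG16 meets the condition up to Conv4, with equality at its third pooling. The main step is that $4M+3$ shared filters determine a map with $M$ channels, however an adversary fixes the switches. For ordinary ReLU we obtain the same bound on the number of active channels, for almost every image.

Second, for leaky ReLU and at least two convolutions before each pooling, we remove the factor $(c+1)/c$ asymptotically. The proof turns the rank of the network into a load-balancing process, in which the extra convolution repairs the imbalance left by pooling.

We borrow several ideas. Using one spare measurement to remove a finite ambiguity is the principle just mentioned. Distinct patches, and their persistence through the layers, appear in Nguyen and Hein \cite{NH}. Isolating a monomial of a determinant by a greedy matching follows the acyclic matchings of Alon et al.\ \cite{AFKL}, and exponential potentials are standard in load balancing. Our corollary on training uses the argument of \cite{CG,Nik}.

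\section{Preliminaries}

\subsection{Network architecture}

An image is a map $X:\Lambda_0\to\R^c$ on the grid $\Lambda_0=\{0,\dots,n_1-1\}\times\{0,\dots,n_2-1\}$. Its dimension is $d=cn_1n_2$. Let $\Lambda_{j+1}=\{\lfloor p/2\rfloor:p\in\Lambda_j\}$. The \emph{window} of $q\in\Lambda_{j+1}$ is $\{p\in\Lambda_j:\lfloor p/2\rfloor=q\}$, which may be cut by the boundary. Maps are extended by zero outside their grid. With $K=\{-1,0,1\}^2$, the \emph{patch} of $Y$ at $p$ is $Y[p]=(Y(p+k))_{k\in K}$. The activation is $\varphi(z)=\max(z,\alpha z)$ with $0\le\alpha<1$. It is \emph{leaky} if $\alpha>0$; the trained-decoder experiments of \cite{He} use $\alpha=0.2$.

\begin{defn}[\textbf{CNN architecture}]
The network has $L$ layers. Layer $l$ has $N_l$ filters $w^{(l)}_i$ and biases $b^{(l)}_i$. Starting from $X^{(0)}=X$, it computes
\[
X^{(l)}(q)_i=\max_{p\in Q(q)}\varphi\big(\ip{w^{(l)}_i}{X^{(l-1)}[p]}+b^{(l)}_i\big).
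\]
A layer is either \emph{plain}, with $Q(q)=\{q\}$, or \emph{pooled}, with $Q(q)$ the window of $q$. The first layer is plain. We write $F(X)=X^{(L)}$. If $j_l$ of the first $l$ layers are pooled, we put
\[
D_l=c\,4^{j_l},\qquad B_l=(c+1)\,4^{j_l}.
\]
\end{defn}

We say that $F$ \emph{determines} $X$ if no other real image of the same size has the features $F(X)$. We call $X$ \emph{generic} if its patches $X[p]$, $p\in\Lambda_0$, are nonzero and pairwise distinct. Almost every image is generic, and a quantized image can be generic too.

\subsection{Random distributions}

The biases are arbitrary fixed numbers, and the weights have an arbitrary joint density. Thus ``almost surely'' means for Lebesgue almost all weights. This includes the Gaussian, uniform, logistic and Laplace weights compared in \cite{He}. For a fixed image size, the exceptional sets below are semialgebraic in weights, biases and image, so Fubini's theorem applies to them.

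\section{Random VGG16}

As in \cite{He}, Conv$k$ denotes the output of the $k$th block of VGG16 before its pooling. Table~\ref{tab} compares the widths with $D_l$ and $B_l$.

\begin{table}[h]
\centering
\begin{tabular}{lccccc}
\toprule
Layers & Conv1 & Pool1, Conv2 & Pool2, Conv3 & Pool3, Conv4 & Pool4, Conv5\\
\midrule
Channels & 64 & 64, 128 & 128, 256 & 256, 512 & 512, 512\\
Necessary, $D_l$ & 3 & 12 & 48 & 192 & 768\\
Sufficient, $B_l$ & 4 & 16 & 64 & 256 & 1024\\
\bottomrule
\end{tabular}
\caption{The widths of VGG16 and the two bounds for $c=3$.}
\label{tab}
\end{table}

\begin{thm}[\textbf{VGG16}]\label{vgg}
Let $\alpha>0$.
\begin{enumerate}
\item[(i)] For each generic color image of any size, almost surely each of Conv1 to Conv4 determines it.
\item[(ii)] Let $16$ divide $n_1$ and $n_2$. For all weights, the images determined by Conv5 form a null set. Almost surely, every affine piece of Conv5 has rank exactly $2n_1n_2$.
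\end{enumerate}
\end{thm}

So three rounds of max pooling lose nothing, and the fourth loses only the dimensions for which it has no room. At the size $227\times227$ used in \cite{He}, Conv5 has $115{,}200$ features for $154{,}587$ inputs, and again determines almost no image.

\section{Theories on Random Pooling}

\noindent\textbf{Notations.}
A \emph{pattern} $\sigma$ assigns to each unit $(l,i,q)$ a switch $x_i(q)\in Q(q)$ and a slope $\lambda_i(q)\in\{1,\alpha\}$. We omit $l$ when it is clear. The pattern defines linear maps
\[
(A_l\delta)(q)_i=\lambda_i(q)\,\ip{w^{(l)}_i}{\delta[x_i(q)]},\qquad J_\sigma=A_L\cdots A_1 .
\]
Let $P_\sigma$ be the set of images for which each switch attains the largest pre-activation in $Q(q)$, and this pre-activation is $\ge0$ for slope $1$ and $\le0$ for slope $\alpha$. These closed polyhedra cover $\R^d$, and $F$ is affine on $P_\sigma$ with linear part $J_\sigma$. A unit is \emph{live} if its slope is nonzero. All proofs are in the Appendix.

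\subsection{Rank}

\begin{thm}[\textbf{Full Rank}]\label{rank}
Almost surely, for all image sizes, $J_\sigma$ is injective for every pattern that has at least $B_l-1$ live units at each position of each layer $l$. In particular, if $\alpha>0$ and $N_l\ge B_l-1$ for all $l$, then almost surely every feature map has finitely many pre-images.
\end{thm}

The overlap of the patches is essential. With $1\times1$ filters, exchanging two pixels of a window would leave the pooled features unchanged at any width.

\subsection{Uniqueness}

One more channel in each layer removes the finite ambiguity.

\begin{thm}[\textbf{Exact Determination}]\label{uniq}
Let $\alpha>0$ and $N_l\ge(c+1)4^{j_l}$ for all $l$. For each generic image $X$, almost surely $F$ determines $X$. Moreover, there is then a $\kappa>0$, depending on $X$ and the network, with $\|F(X')-F(X)\|\ge\kappa\|X'-X\|$ for all images $X'$.
\end{thm}

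The DCN of \cite{He} is trained to output the conditional mean of the image given its features. For images drawn from a density, Theorem~\ref{uniq} and Fubini's theorem show that this conditional mean is almost surely the image itself.

\begin{thm}[\textbf{Ordinary ReLU}]\label{relu}
Let $\alpha=0$. Almost surely, $F$ determines almost every image for which each position of each layer $l$ has at least $B_l$ positive channels.

In particular, let the biases be zero, let the filters be independent with densities symmetric under $w\mapsto-w$, and let $X$ be drawn independently from a density. If $0<\varepsilon<1$ and
\[
N_l-2B_l\ge\sqrt{2N_l\log(Ln_1n_2/\varepsilon)}\quad\text{for all }l,
\]
then $F$ determines $X$ with probability at least $1-\varepsilon$.
\end{thm}

\subsection{The threshold}

The obstruction is elementary.

\begin{thm}[\textbf{Dimension Count}]\label{count}
Fix any weights. If some layer has fewer than $d$ units, almost every image shares its features with a continuum of images. For $\alpha=0$, the same holds for almost every image on which some layer has fewer than $d$ positive units.
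\end{thm}

When $2^{j_l}$ divides $n_1$ and $n_2$, layer $l$ has fewer than $d$ units exactly when $N_l<D_l$. The next theorem matches this bound to first order.

\begin{thm}[\textbf{Sharp Threshold}]\label{sharp}
There is an absolute constant $C$ with the following property. Let $\alpha>0$, let every pooled layer directly follow a plain layer, and let
\[
N_l\ge D_l+C\,D_l^{29/30}\quad\text{for all }l.
\]
Then almost surely every $J_\sigma$ is injective, for all image sizes, and the conclusions of Theorem~\ref{uniq} hold.
\end{thm}

\subsection{Training}

\begin{cor}[\textbf{Trained Networks}]\label{train}
Take a network as in Theorem~\ref{uniq} or~\ref{sharp}, possibly followed by further affine and ReLU layers. Draw all weights and biases from a density. Make finitely many gradient steps of size $\eta$, each on a fixed $C^2$ function of the parameters and of the outputs on a fixed finite batch. For almost every $\eta$ and each generic image $X$, the trained map $F$ almost surely determines $X$.
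\end{cor}

\section{Discussion and Conclusions}

For leaky max-pooling networks and generic images, the observation of \cite{He} that width matters and depth does not has an exact form. Depth and image size do not enter the sufficient conditions, and the required width is asymptotically the dimension count. He et al.\ also suggest that pre-training discards information. By Corollary~\ref{train}, finitely many gradient steps do not do so exactly in leaky VGG16 up to Conv4. Any loss there is a matter of conditioning, numerical precision or the power of the decoder.

Several questions remain. We have no lower bound on $\kappa$ and no efficient decoder. For images with repeated patches we prove only finite ambiguity. The constant $C$ is not optimized, and at practical widths Theorem~\ref{uniq} is the useful bound. We do not know whether $c4^j+1$ channels always suffice. Finally, recovery from Conv5 must use regularities of natural images, which our theorems do not model.

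\appendix
\section{Proof of Theories on Random Pooling}

We use two standard facts. Injectivity and surjectivity of matrices are open conditions. A nonzero polynomial vanishes only on a null set. The minors of $J_\sigma$ are polynomials in the weights, and there are countably many image sizes and patterns. So to prove that $J_\sigma$ almost surely has full rank, it suffices to find \emph{one} choice of weights for each fixed $\sigma$. The pattern need not be realized by those weights.

Write $g_r=(1,r,\dots,r^{M-1})\in\R^M$, with $M$ given by the context. Any $M$ of these vectors are linearly independent.

\subsection{Rank}

\begin{lem}\label{pool}
For each window $q$ of a grid $\Lambda$, let $I(q)\subseteq\{1,\dots,N\}$ have $n$ elements, and let $x_i(q)\in Q(q)$ be arbitrary for $i\in I(q)$. For $\delta:\Lambda\to\R^M$, consider the linear map
\[
\delta\longmapsto\big(\ip{w_i}{\delta[x_i(q)]}\big)_{q,\ i\in I(q)}.
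\]
\begin{enumerate}
\item[(i)] If $n=4M+3$, it is injective for some filters $w_1,\dots,w_N$.
\item[(ii)] If $n\le4M-3$ and all windows have four positions, it is surjective for some filters.
\end{enumerate}
\end{lem}

\begin{proof}
List $\{0,1\}^2$ as $\epsilon_1,\dots,\epsilon_4$ and extend the list with period $4$. Define a filter $f_r$ by giving it the coefficient $g_r$ at each offset $k\in K$ with $k\equiv\epsilon_r\pmod 2$, and zero at the other offsets. For $x\in Q(q)$, let $n_x$ be the number of $i\in I(q)$ with $x_i(q)=x$. Put $n_x=0$ for $x\notin\Lambda$.

\emph{Step 1: only the counts $n_x$ matter.}
Let $P(z)=\sum_{r=1}^Nz^{r-1}f_r$ and $w_i=P(i\tau)$, with $\tau\ne0$. Suppose the filters with switch $x$ are $i_1,\dots,i_{n_x}$. Replace their rows by the rows of the divided differences
\[
P[i_1\tau,\dots,i_r\tau],\qquad r=1,\dots,n_x .
\]
This is an invertible triangular row operation, and the $r$th divided difference tends to $f_r$ as $\tau\to0$. By openness, it suffices to prove the lemma for the system with rows
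\begin{equation}\label{model}
\ip{f_r}{\delta[x]}=\sum_{k\in K,\ k\equiv\epsilon_r}\ip{g_r}{\delta(x+k)},\qquad x\in\Lambda,\quad1\le r\le n_x .
\end{equation}

\emph{Step 2: this system is block triangular.}
The \emph{target} of row $(x,r)$ is the point $p$ with $\lfloor p/2\rfloor=\lfloor x/2\rfloor$ and $p\equiv x+\epsilon_r\pmod2$. It is one of the points $x+k$ in \eqref{model}. Consider a coordinate $\nu\in\{1,2\}$. If $\epsilon_{r,\nu}=0$, then $x_\nu+k_\nu=p_\nu$. If $\epsilon_{r,\nu}=1$, then $x_\nu+k_\nu$ lies in $\{p_\nu,p_\nu+2\}$ for even $p_\nu$, and in $\{p_\nu,p_\nu-2\}$ for odd $p_\nu$. Put
\[
\psi(p)=(-1)^{p_1}p_1+(-1)^{p_2}p_2 .
\]
Then the row equals $\ip{g_r}{\delta(p)}$ plus terms at points where $\psi$ is strictly larger than $\psi(p)$.

\emph{Step 3: the diagonal blocks.}
Fix $p\in\Lambda$. For $s=1,\dots,4$, let $y_s$ be the point with $\lfloor y_s/2\rfloor=\lfloor p/2\rfloor$ and $y_s+\epsilon_s\equiv p$. These four points are distinct, so $\sum_sn_{y_s}=n$. The rows with target $p$ are the $(y_s,r)$ with $r\equiv s\pmod4$ and $1\le r\le n_{y_s}$. Their indices $r$ are distinct, and their number $m_p$ satisfies
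\[
\frac{n-6}{4}\ \le\ m_p=\sum_{s=1}^4\Big\lceil\frac{n_{y_s}-s+1}{4}\Big\rceil\ \le\ \frac{n+6}{4}.
\]
In case (i), $m_p\ge M$. If $\delta\ne0$ is in the kernel, take $p$ in its support with the largest $\psi$. Then $\ip{g_r}{\delta(p)}=0$ for $M$ distinct indices $r$, so $\delta(p)=0$, a contradiction. In case (ii), $m_p\le M$ and every target lies in $\Lambda$. Any right-hand side can then be attained by choosing the $\delta(p)$ in order of decreasing $\psi$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{rank}]
Fix the pattern. Put $M_l=B_l-1$ and $M_0=N_0=c$. Then $M_l=M_{l-1}$ for a plain layer and $M_l=4M_{l-1}+3$ for a pooled layer. We construct weights and $M_l\times N_l$ matrices $G_l$, acting on the channels at every position, such that $G_lA_l\cdots A_1$ is injective. Start with $G_0=I$.

The matrix $G_{l-1}$ can be absorbed into the filters of layer $l$. So we may assume that this layer has $M_{l-1}$ input channels, and we must make $G_lA_l$ injective.

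Let $I(q)$ consist of the first $M_l$ live channels at $q$. There are filters for which
\begin{equation}\label{sel}
\delta\longmapsto\big((A_l\delta)(q)_i\big)_{q,\ i\in I(q)}
\end{equation}
is injective. For a pooled layer this is Lemma~\ref{pool}(i), since the slopes involved are nonzero. For a plain layer, give filter $i$ the coefficient $g_i$ at offset $0$ and zero elsewhere.

Let $G_l$ have columns $\tau^ig_i\in\R^{M_l}$, and let $G_{l,q}$ be its invertible submatrix with columns $I(q)$. The matrix $G_{l,q}^{-1}G_l$ is the identity on the columns $I(q)$. Its entry in row $a\in I(q)$ and column $i$ is a constant times $\tau^{i-a}$. This tends to zero as $\tau\to0$ when $i$ is live and outside $I(q)$, because then $i>a$. The remaining coordinates of $(A_l\delta)(q)$ vanish. Hence the map $\delta\mapsto(G_{l,q}^{-1}G_l(A_l\delta)(q))_q$ tends to \eqref{sel}, and $G_lA_l$ is injective for small $\tau\neq0$.

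This proves the first claim. For $\alpha>0$ all units are live, so each $P_\sigma$ contains at most one pre-image of a given feature map.
\end{proof}

\subsection{Uniqueness}

\begin{lem}\label{shift}
Let $Y,Y':\Lambda\to\R^M$, and let the values of $Y$ on $\Lambda$ be nonzero and pairwise distinct. Suppose that each window $q$ contains points $x(q),x'(q)$ with $Y[x(q)]=Y'[x'(q)]$. Then $Y=Y'$.
\end{lem}

\begin{proof}
Put $u(q)=x'(q)-x(q)$ and $e=(1,0)$. Suppose that $u(q)_1=1$ for some $q$, and take such a $q$ with $q_1$ largest. Let $p=x'(q)+e$. The point $p-u(q)=x(q)+e$ lies in the window of $q$, so
\[
Y'(p)=Y(p-u(q))\ne0 .
\]
Thus $p\in\Lambda$, and $p$ lies in the window of $r=q+e$. The patch at $x'(r)$ covers that window, so also $Y'(p)=Y(p-u(r))$. Distinctness gives $u(r)=u(q)$, contrary to the choice of $q$. The other three directions are symmetric. Hence $u=0$, and the equal patches cover $\Lambda$.
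\end{proof}

Let $F^{l,i}$ be the network cut after layer $l$, with channel $i$ of that layer deleted. Let $R^{l,i}$ be the union of its polyhedra $P_\sigma$ whose $J_\sigma$ is injective. Call $X$ \emph{regular} if, for all $l$ and $i$, every $X'$ with $F^{l,i}(X')=F^{l,i}(X)$ lies in $R^{l,i}$. Call a unit \emph{informative} for $X$ if $\alpha>0$ or its value is positive. The value of an informative unit determines its largest pre-activation.

\begin{lem}\label{peel}
Fix a generic $X$. Almost surely the following holds: if $X$ is regular and has an informative unit at every position of every layer, then $F$ determines $X$.
\end{lem}

\begin{proof}
The set
\[
S^{l,i}=\{X\}\cup\{X'\in R^{l,i}:F^{l,i}(X')=F^{l,i}(X)\}
\]
is finite. So is the collection of patches $X'^{(l-1)}[p]$ with $X'\in S^{l,i}$. Neither depends on $w^{(l)}_i$. By Fubini's theorem, almost surely for all $l$ and $i$:
\begin{itemize}
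\item[$(*)$] $y\mapsto\ip{w^{(l)}_i}{y}+b^{(l)}_i$ is injective on this collection, and is nonzero on its nonzero members.
\end{itemize}

We first show that $X^{(l)}$ has distinct nonzero values for every $l\ge1$. The patches of $X^{(l-1)}$ are distinct and nonzero, by genericity for $l=1$ and by induction afterwards. At a position $q$ of layer $l$, choose an informative channel. By $(*)$ its value is nonzero. It is not repeated in that channel at any other position, since the sets $Q(q)$ are disjoint. This proves the claim.

Now suppose that $X'^{(l)}=X^{(l)}$. By regularity, $X'\in S^{l,i}$ for every $i$. At each $q$ choose an informative channel. Its largest pre-activations for $X$ and $X'$ agree. By $(*)$, there are $x(q),x'(q)\in Q(q)$ with
\[
X^{(l-1)}[x(q)]=X'^{(l-1)}[x'(q)] .
\]
For a plain layer this gives $X'^{(l-1)}=X^{(l-1)}$ at once. For a pooled layer we have $l\ge2$, and Lemma~\ref{shift} gives the same conclusion. Descending from $l=L$ yields $X'=X$.
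\end{proof}

\begin{proof}[Proof of Theorem~\ref{uniq}]
Each $F^{l,i}$ satisfies the width condition of Theorem~\ref{rank}. So almost surely $R^{l,i}=\R^d$ for all $l,i$, and every image is regular. Lemma~\ref{peel} shows that $F$ determines $X$.

If $X\in P_\sigma$, the ratio $\|F(X')-F(X)\|/\|X'-X\|$ is at least the least singular value of $J_\sigma$ on $P_\sigma\setminus\{X\}$. If $X\notin P_\sigma$, the ratio is continuous and positive on the closed set $P_\sigma$, and its lower limit at infinity is at least that singular value. There are finitely many patterns and each $J_\sigma$ is injective, so $\kappa>0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{relu}]
Fix weights for which Theorem~\ref{rank} holds for all $F^{l,i}$. An image with the stated numbers of positive channels lies in every $R^{l,i}$. The map $F^{l,i}$ sends its non-injective polyhedra into finitely many affine subspaces of dimension less than $d$. The pre-image of such a subspace under an injective affine map on $\R^d$ is null. Hence almost every image under consideration is regular. Almost every image is also generic, so Lemma~\ref{peel} and Fubini's theorem give the first claim.

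For the second, condition on $X$ and the earlier layers, and suppose that $X^{(l-1)}$ is nonzero at every position. Fix $q$ and one $p\in Q(q)$. The events $\ip{w^{(l)}_i}{X^{(l-1)}[p]}>0$ are independent and have probability $1/2$, and each makes a channel positive at $q$. By Hoeffding's inequality, fewer than $B_l$ of them occur with probability at most
\[
\exp\big(-(N_l-2B_l)^2/(2N_l)\big)\le\varepsilon/(Ln_1n_2).
\]
Sum this bound over the positions and over the first layer at which the count fails.
\end{proof}

\subsection{The dimension count and VGG16}

\begin{proof}[Proof of Theorem~\ref{count}]
Almost every $X$ is interior to some $P_\sigma$, where $X\mapsto X^{(l)}$ is affine. If layer $l$ has fewer than $d$ units, this affine map is constant on a segment through $X$, and so is $F$. For $\alpha=0$, a unit that vanishes at $X$ is a nonnegative affine function on $P_\sigma$ with an interior zero. It therefore vanishes on all of $P_\sigma$, and only the positive units count.
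\end{proof}

\begin{proof}[Proof of Theorem~\ref{vgg}]
Part (i) follows from Theorem~\ref{uniq} and Table~\ref{tab}. In (ii), Conv5 has $512\,n_1n_2/256=2n_1n_2<d$ units, so Theorem~\ref{count} applies.

It remains to make a given $J_\sigma$ surjective. Use only the first $3,9,33,129,512$ channels at the five resolutions. Each number is at most $4M-3$, where $M$ is the preceding one. By Lemma~\ref{pool}(ii), each pooled layer can map the used input channels onto the used output channels. Each plain layer can copy the used channels, up to nonzero slopes. All $512$ channels of Conv5 are used, so the composition is surjective.
\end{proof}

\subsection{The sharp threshold}

Fix a pattern with $\alpha>0$. Distances $|p-q|$ are in the maximum norm. Call a subspace $V$ of the feature space of layer $l$ \emph{transmitted} if $A_L\cdots A_{l+1}$ is injective on $V$ for some weights. At layer $L$ every subspace is transmitted. The property is open in the Grassmannian. It is also unchanged when an invertible matrix acts on the channels, because the next filters can absorb its inverse.

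For a \emph{height function} $h$ on the grid, let $E(h)$ consist of the maps supported on channels $1,\dots,h(p)$ at each $p$. Its basis vectors $(p,a)$, $a\le h(p)$, are called \emph{columns}. The \emph{rows} are the units $(i,q)$ of the next layer. Row $(i,q)$ \emph{sees} $p$ if $k=p-x_i(q)\in K$. In that case we join it to each column $(p,a)$ by an edge with \emph{label} $(i,a,k)$. The matrix entry on this edge is $\lambda_i(q)$ times the weight indexed by the label. Edges with the same label are disjoint.

Order the labels by increasing $i$, then decreasing $a$, then any fixed order of $k$. The \emph{greedy matching} goes through the labels and takes every edge of the current label whose ends are both still free. \emph{Round} $i$ consists of the labels of filter $i$.

\begin{lem}\label{greedy}
Suppose that the greedy matching covers all columns. Let $h'(q)$ be the number of matched rows at $q$. If $E(h')$ is transmitted, so is $E(h)$.
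\end{lem}

\begin{proof}
At the first label where another matching differs from the greedy one, its edges form a proper subset of the greedy edges. So the greedy matching is the unique matching with the lexicographically largest vector of label counts.

Let there be $m$ columns and $\Gamma$ labels, and give the $r$th label the weight $t^{(m+1)^{\Gamma-r}}$. The greedy matching then has strictly larger degree in $t$ than any other matching. The maximal minor on its rows is therefore nonzero, and has larger degree than every other maximal minor. So for large $t$ the layer is injective on $E(h)$. As $t\to\infty$, its image tends to the coordinate subspace $V$ spanned by the matched rows. By openness, it remains to show that $V$ is transmitted.

Act on the channels by the invertible matrix with entries $\tau^ai^{a-1}$, in row $a$ and column $i$. Its first $h'(q)$ rows are invertible on any $h'(q)$ columns. The later rows carry higher powers of $\tau$, so the image of $V$ tends to $E(h')$ as $\tau\to0$. Openness and invariance finish the proof.
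\end{proof}

\begin{lem}\label{load}
There is an absolute constant $C'$ with the following property. Let $h\le H$, where $H\ge1$, and suppose that some column is unmatched after round $t$.
\begin{enumerate}
\item[(i)] In a pooled layer, $t\le4H+C'\sqrt H\log(2H)$.
\item[(ii)] In a plain layer, suppose that each column has a \emph{home} in the grid within distance $2$ of its position. Suppose that at most $D$ columns share a home, for an integer $1\le D\le H$. Then
\[
t\le D+\tfrac{19}{20}(H-D)+C'\sqrt H\log(2H).
\]
\end{enumerate}
\end{lem}

\begin{proof}
If $(p,a)$ is free after the labels $(s,a,\cdot)$, then every row of round $s$ that sees $p$ is already matched, to a channel $\ge a$. This has two consequences. The free columns at $p$ after round $s$ form an initial segment $1,\dots,h_s(p)$. Also,
\begin{itemize}
\item[$(\dagger)$] if $h_s(p)\ge1$, every row $(s,q)$ that sees $p$ is matched to a column $(p',a)$ with $a\ge h_s(p)$ and $|p'-p|\le2$.
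\end{itemize}

Choose $p_0$ with $h_t(p_0)\ge1$. Put $\gamma=1/(140\sqrt H)$, $\omega(p)=e^{-\gamma|p-p_0|}$ and $\Omega=\sum_{p\in\mathbb Z^2}\omega(p)=O(\gamma^{-2})$. For $0\le s\le t$ define
\[
u_s(p)=\omega(p)e^{\gamma h_s(p)}\mathbf 1_{\{h_s(p)\ge1\}},\qquad
Z_s=\sum_pu_s(p),\qquad
\Phi_s=\sum_p\omega(p)\sum_{a=1}^{h_s(p)}e^{\gamma a}.
\]
Let $m_s=\gamma^{-1}\log\Phi_s$ and $R=\gamma^{-1}\log(2\Omega/\gamma)=O(\sqrt H\log(2H))$. Then
\[
Z_s\ge(1-e^{-\gamma})\Phi_s\ge\tfrac\gamma2\Phi_s,\qquad m_0\le H+R,\qquad m_s\ge0 .
\]
By $(\dagger)$, row $(s,q)$ contributes at least $e^{-2\gamma}\max u_s(p)$ to $\Phi_{s-1}-\Phi_s$, where the maximum is over the positions that it sees. We use $e^{-2\gamma}(1-e^{-\gamma})\ge\gamma(1-3\gamma)$ and $\log(1+x)\ge x-x^2/2$ for $x\ge0$.

(i) Each row sees its whole window. Hence $\Phi_{s-1}-\Phi_s\ge e^{-2\gamma}Z_s/4$, which gives $m_{s-1}-m_s\ge(1-4\gamma)/4$. So $t\le4(H+R)/(1-4\gamma)$, as required.

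(ii) Put
\[
v_s(q)=\max_{|p-q|\le1}u_s(p)-u_s(q),\qquad \xi_s=\frac1{Z_s}\sum_qv_s(q)\in[0,8].
\]
Now $\Phi_{s-1}-\Phi_s\ge e^{-2\gamma}(1+\xi_s)Z_s$, and so
\begin{equation}\label{drop}
m_{s-1}-m_s\ge1+\xi_s-70\gamma .
\end{equation}
We show that $\xi_s$ is large when $m_s$ exceeds $D-s$. For $|p-q|\le2$, passing through a common neighbor gives $u_s(p)\le u_s(q)+v_s(q)+\sum_{|r-q|\le1}v_s(r)$. Summing over the columns by their homes, we get
\[
\sum_pu_s(p)h_0(p)\le DZ_s(1+10\xi_s).
\]
If $u_s(q)>0$, the rows $(1,q),\dots,(s,q)$ are all matched, to columns within distance $1$ of $q$. Since $u_s(p)\ge u_s(q)-v_s(p)$ for $|p-q|\le1$,
\[
\sum_pu_s(p)\big(h_0(p)-h_s(p)\big)\ge s\sum_q\min_{|p-q|\le1}u_s(p)\ge sZ_s(1-9\xi_s).
\]
By Jensen's inequality,
\[
\sum_pu_s(p)h_s(p)=\frac1\gamma\sum_{p:\,u_s(p)>0}u_s(p)\log\frac{u_s(p)}{\omega(p)}
\ge\frac{Z_s}\gamma\log\frac{Z_s}\Omega\ge Z_s(m_s-R).
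\]
Put $e_s=m_s-R+s-D$. The last three displays give $e_s\le19D\xi_s$ for $s\le D$. Inequality \eqref{drop} reads $e_s\le e_{s-1}-\xi_s+70\gamma$. Therefore
\[
\Big(1+\frac1{19D}\Big)e_s\le e_{s-1}+70\gamma\quad(s\le D),\qquad e_s\le e_{s-1}+70\gamma\quad(s>D).
\]
We have $e_0\le H-D$ and $(1+\frac1{19D})^D\ge\frac{20}{19}$. We may assume $t\ge D$, and then
\[
t-D-R\le e_t\le\tfrac{19}{20}(H-D)+\frac{t}{2\sqrt H}.
\]
This first gives $t\le2(H+R)$. Substituting that bound in the last term proves (ii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{sharp}]
Write $d_j=c4^j$. Start with the whole image space $E(h)$, where $h\equiv c$. Use the greedy matching in each pooled layer and in the plain layer just before it. Let every other layer copy its input channels, which maps $E(h)$ bijectively onto $E(h)$.

The matchings let us follow each column through the network. On $\Lambda_j$, the home of a column that started at pixel $p$ is $\lfloor p/2^j\rfloor$. At most $d_j$ columns share a home. Each column enters $\Lambda_j$ within distance $2$ of its home. Indeed, the two matchings add at most $1$ each, and halving the coordinates turns a distance at most $4$ into a distance at most $2$.

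Choose an absolute $C_0$ with $C'\sqrt H\log(2H)+1\le C_0H^{2/3}$ for $H\ge1$. Define
\[
H_0=c,\qquad H_j'=d_j+\tfrac{19}{20}(H_j-d_j)+C_0H_j^{2/3},\qquad H_{j+1}=4H_j'+C_0(H_j')^{2/3}.
\]
Then $H_j,H'_j\ge d_j$. Suppose that the heights on entering $\Lambda_j$ are at most $H_j$. By Lemma~\ref{load}, the plain matching finishes within $H_j'$ rounds and the pooled matching within $H_{j+1}$ rounds, provided the layers have that many filters. These numbers also bound the new heights.

Put $\rho_j=H_j/d_j-1$. Since $H_j'\le(1+C_0)H_j$, there is an absolute $C_1$ with
\[
\rho_0=0,\qquad \rho_{j+1}\le\tfrac{19}{20}\rho_j+C_1(1+\rho_j)^{2/3}d_j^{-1/3}.
\]
It follows that $1+\rho_j\le\prod_{r\ge0}(1+C_14^{-r/3})<\infty$. Insert this bound in the recursion. As $4^{-1/3}<\frac{19}{20}<4^{-1/30}$, we obtain
\[
\rho_j=O\big(c^{-1/3}(19/20)^j\big)=O\big(d_j^{-1/30}\big).
\]
So for a large absolute $C$, both $H_j$ and $H_j'$ are at most $d_j+Cd_j^{29/30}-1$. Every layer has enough filters, even after one is deleted.

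Applying Lemma~\ref{greedy} backwards from the last layer shows that the image space is transmitted. Thus every $J_\sigma$ is almost surely injective, both for $F$ and for all $F^{l,i}$. This is all that the proof of Theorem~\ref{uniq} uses about the widths.
\end{proof}

\subsection{Training}

\begin{proof}[Proof of Corollary~\ref{train}]
Let $\theta$ be the vector of all parameters. For a fixed input and pattern, every pre-activation is a polynomial in $\theta$. Remove the zero sets of all these polynomials and their differences, except those that vanish identically. On the remaining open set, which has full measure, the outputs on a batch are locally polynomial and the loss $\mathcal L$ is $C^2$.

For each such $\theta$, the determinant $\det(I-\eta\nabla^2\mathcal L(\theta))$ vanishes for only finitely many $\eta$. By Fubini's theorem, for almost every $\eta$ the map $\theta\mapsto\theta-\eta\nabla\mathcal L(\theta)$ is a local diffeomorphism at almost every $\theta$. Pre-images of null sets under it are then null. So the parameters still have a density after each step, and they almost surely avoid the exceptional set of Theorem~\ref{uniq} or~\ref{sharp}.
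\end{proof}

\end{document}
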